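\documentclass[DIV=14]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\trans}{^{\top}}
\newcommand*{\wh}{\widehat}
\newcommand*{\wt}{\widetilde}
\newcommand*{\ul}{u_\ell}
\newcommand*{\Qp}{Q_{\mathrm{p}}}
\newcommand*{\Rp}{R_{\mathrm{p}}}
\newcommand*{\hQp}{\widehat Q_{\mathrm{p}}}
\newcommand*{\hRp}{\widehat R_{\mathrm{p}}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}

\title{Three lower bounds for mixed-precision\\LU preconditioning of CholeskyQR}
\author{Claude}
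\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ill-conditioned matrix can be prepared for CholeskyQR by mpLUCQR, a
preconditioner of Liu and Fasi that uses an LU factorization in low precision
$\ul$ and is repeated as needed. Its analysis assumes that the computed factors
reduce the condition number $\kappa$ of an $m\times n$ input to about
$\ul\kappa$. We show what can happen without this assumption. First, barring
overflow and underflow, one step can return a condition number of at least
$(\ul\kappa/9)^{\lfloor n/2\rfloor+1}$, whichever way each entry is rounded.
This exponent is optimal when the errors are relative perturbations of the
entries, provided that either they are independent and uniformly distributed,
or the input is square and perturbations twice as large cannot make it
singular. Second, with round to nearest, the iteration can stop with an exactly
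orthonormal basis of the wrong subspace. Third, in IEEE binary32 and binary64
arithmetic, it can take $(n+1)/2$ steps, for any odd $n\ge3$, on an input with
$\kappa<2.1\cdot10^8$. This last example uses underflow.
\end{abstract}

\section{CholeskyQR and low-precision LU factors}
\label{sec:intro}

Let $X\in\R^{m\times n}$ have rank $n$. CholeskyQR obtains a QR factorization
of $X$ from the Cholesky factor of $X\trans X$. In a working precision with unit
roundoff $u$, two passes are known to succeed if
$8\kappa_2(X)\sqrt{mnu+n(n+1)u}\le1$~\cite{ynyf15}. Matrices outside this range
are first replaced by $\Qp=X\Rp^{-1}$, where $\Rp$ may come from a shifted
Cholesky factorization~\cite{fkny20} or from a pivoted LU
factorization~\cite{too20}.

Liu and Fasi~\cite{lifa26} compute such preconditioners partly in a lower
precision, with unit roundoff $\ul$, and apply them until $\kappa_2(\Qp)$ falls
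below a tolerance. The fastest of their three methods is \emph{mixed-precision
LU--CholeskyQR} (mpLUCQR), one step of which is the body of the loop in
Algorithm~\ref{alg:iter}.

\begin{algorithm}[t]
\caption{Iterated mpLUCQR~\cite{lifa26}}
\label{alg:iter}
\KwIn{$X\in\R^{m\times n}$; unit roundoffs $u\le\ul$; tolerance $\tau$.}
\KwOut{Preconditioner $\Rp$; preconditioned matrix $\Qp$.}
Set $\Qp\gets X$ and $\Rp\gets I_n$.\;
\Repeat{$\kappa_2(\Qp)<\tau$}{
  Round $\Qp$ to precision $\ul$, obtaining $Z$.\;
  In precision $\ul$, factorize $PZ=LU$ with partial pivoting and form
  $G\gets L\trans L$.\;
  In precision $u$, compute the Cholesky factor $S$ of $G$ and form
  $R\gets SU$.\;
  In precision $u$, update $\Qp\gets\Qp R^{-1}$ and $\Rp\gets R\Rp$.\;
}
\end{algorithm}

They measure the quality of the computed factors $\wh L$ and $\wh U$ of $X$ by
\begin{equation}
\label{eq:chi}
\chi=\frac{\chi_{\max}}{\chi_{\min}},\qquad
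\chi_{\max}=\max_{x\ne0}\frac{\norm{Xx}_2}{\norm{\wh L\wh Ux}_2},\qquad
\chi_{\min}=\min_{x\ne0}\frac{\norm{Xx}_2}{\norm{\wh L\wh Ux}_2},
\end{equation}
and prove~\cite[Thm.~2]{lifa26} that one step gives $\kappa_2(\hQp)\le1.12\chi$ if
\begin{equation}
\label{eq:other}
\max\bigl\{n(n+1)u\kappa_2(\wh L)^2,\ mn\ul\kappa_2(\wh L)^2,\
n^2u\kappa_2(\wh L)\kappa_2(\wh U)\chi\bigr\}\le\frac1{64}
\end{equation}
and
\begin{equation}
\label{eq:assump}
\chi\le1+(n\rho+\sqrt n)\ul\kappa_2(X),\qquad
\rho=\norm{\abs{\wh L}\abs{\wh U}}_2/\norm{X}_2.
\end{equation}
The reduction factor $O(\ul)$ thus comes from assumption~\eqref{eq:assump}. Liu
and Fasi ask whether this assumption can be weakened, and they argue that
further steps will keep lowering the condition number when one is not enough.

For small $\ul\kappa_2(X)$, a bound like~\eqref{eq:assump} follows from
perturbation theory, and the analyses in~\cite{gzwc26,too20} stay in the
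corresponding regime. For large $\ul\kappa_2(X)$, it rests on Rump's observation
that rounding tends to regularize a matrix~\cite{rump09}. The same observation
supports the work of Carson and Higham on iterative
refinement~\cite{cahi17,cahi18}, which also uses the more cautious first-order
estimate $(1+\ul\kappa)^2$. It is well known that an unlucky rounding can
produce a singular matrix, but one expects random errors to avoid such
accidents. Indeed, Dexter et al.~\cite{dbmid24} prove that stochastic rounding
regularizes very tall matrices whose columns all receive enough rounding noise.

Our goal is to determine what remains true without~\eqref{eq:assump}. We show
that $\chi$ can be as large as
\begin{equation*}
\bigl(\ul\kappa_2(X)/9\bigr)^{\lfloor n/2\rfloor+1}
\end{equation*}
for \emph{every} outcome of the rounding, on matrices that no rounding makes
singular. We then prove an upper bound with the same exponent for relative
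perturbations of the entries. It holds with high probability for every $X$ if
the perturbations are independent and uniform, and it always holds for square
matrices that are componentwise far enough from singular. In this model,
therefore, the worst-case exponent is $\lfloor n/2\rfloor+1$ rather than one or
two. Finally, we show that iterating is not a reliable remedy:
Algorithm~\ref{alg:iter} can return a wrong subspace, and in IEEE arithmetic,
with underflow, it can take a number of steps proportional to $n$.

The results are stated in section~\ref{sec:results} and evaluated for binary32
and binary64 in section~\ref{sec:examples}. The proofs are in the appendix.

\section{Three lower bounds for mpLUCQR}
\label{sec:results}

We consider binary formats with $2u\le\ul\le2^{-8}$. A rounding is
\emph{faithful} if it preserves representable numbers and maps every other
number to one of its two neighbors; directed and stochastic rounding are
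faithful. Round to nearest breaks ties to even. Factorizations, products, and
triangular solves use the conventional formulas. Sums may be taken in any order,
with or without fused multiply--add, and ties between pivots may be broken
arbitrarily. Theorems~\ref{thm:growth} and~\ref{thm:range} and the remarks
assume that no overflow or underflow occurs. Throughout, $k=\lfloor n/2\rfloor$.

\subsection{The condition number after one step}

Let $g\ge1$ be a power of two, and set
\begin{equation*}
\delta=\ul/g,\qquad \alpha=1+2\ul,\qquad \lambda=3/2,\qquad
\mu=\lambda\alpha=3/2+3\ul.
\end{equation*}
The first three numbers are representable in low precision, whereas $\mu$ has
the neighbors $\mu\pm\ul$. Define the upper triangular matrix
\begin{equation}
\label{eq:T}
T=\begin{bmatrix}D_1&N\\&D_2&\ddots\\&&\ddots&N\\&&&D_k\end{bmatrix}\in\R^{2k\times2k},
\quad
N=\begin{bmatrix}0&0\\\alpha&\mu\end{bmatrix},\quad
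D_1=\begin{bmatrix}1&\mu\\0&\delta\end{bmatrix},\quad
D_i=\begin{bmatrix}1&\lambda\\0&\delta\end{bmatrix}\ (i\ge2).
\end{equation}
The second row of $N$ is a multiple of the first row of the block below it.
This cancellation prevents the small pivots from compounding in $T^{-1}$.
Rounding $\mu$ in either direction destroys it, and each block then amplifies
the effect of the next by $g$. The resulting growth is of the kind familiar from
inverses of triangular Toeplitz matrices~\cite{retr92}.

\begin{theorem}[Condition number growth of mpLUCQR]
\label{thm:growth}
Let $m\ge n\ge2$, and let $X$ consist of $\diag(T,I_{n-2k})$ followed by $m-n$
zero rows. Then $g/\ul\le\kappa_2(X)\le9g/\ul$. For every faithful rounding, one
mpLUCQR step runs to completion with $\kappa_2(\wh L)=1$, $\rho\le1+\ul$, and
\begin{equation}
\label{eq:growth}
\kappa_2(\hQp)=\chi\ge g^{k+1}\ge
\Bigl(\frac{\ul\kappa_2(X)}{9}\Bigr)^{\lfloor n/2\rfloor+1}.
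\end{equation}
\end{theorem}

\begin{proof}
See appendix~\ref{app:growth}.
\end{proof}

The growth is exponential in $n$ already for $g=2$, when
$\kappa_2(X)\le18/\ul$. Hence~\eqref{eq:assump} cannot be replaced by a
generally valid bound that is polynomial in $m$, $n$, $\rho$, $\kappa_2(\wh L)$,
$\kappa_2(X)$, and $1/\ul$, even with stochastic rounding. The computed matrices
do not depend on $u$, so~\eqref{eq:other} holds if $mn\ul\le1/64$ and $u$ is
small enough. The low-precision Householder preconditioner of Kressner, Ma, and
Shao~\cite{kms23} returns the same $\hQp$, if it skips the columns that already
vanish below the diagonal.

\begin{remark}
The errors can also come from the elimination alone. Write
$T=T_0+\mu HF\trans$, where $H=[e_1,e_2,e_4,\dots,e_{2k-2}]$ and
$F=[e_2,e_4,\dots,e_{2k}]$. The matrix
\begin{equation*}
A=\begin{bmatrix}I_k&-3F\trans\\\frac\alpha2H&T_0\end{bmatrix}
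=L\diag(I_k,T)V,\qquad
L=\begin{bmatrix}I_k&0\\\frac\alpha2H&I_{2k}\end{bmatrix},\quad
V=\begin{bmatrix}I_k&-3F\trans\\0&I_{2k}\end{bmatrix},
\end{equation*}
is representable in low precision. Since $\kappa_2(L)<1.65$ and
$\kappa_2(V)<11$, we have $\kappa_2(A)<164g/\ul$. Partial pivoting makes no
interchanges and rounds only the products $3\cdot\alpha/2$. Thus
$\wh L\wh U=L\diag(I_k,Z)V$ for a faithful rounding $Z$ of $T$, and
$\chi\ge\kappa_2(TZ^{-1})/\kappa_2(L)^2\ge g^{k+1}/3$.
\end{remark}

\begin{remark}
Exponential growth does not require small pivots. Let $D$ be unit upper
triangular of order $b\ge3$, with $d_{i,i+1}=-3/4$ for $i\ge1$,
$d_{i,i+2}=-3/4$ for $i\ge2$, and no other off-diagonal entries. With $\nu$
diagonal blocks, let
\begin{equation*}
X=\Bigl(I+\frac\alpha2\sum_{i=1}^{\nu-1}e_{ib}e_{ib+1}\trans\Bigr)\diag(D,\dots,D).
\end{equation*}
The entries of $D^{-1}$ grow geometrically away from the diagonal, with ratio
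tending to about $1.32$, so $\kappa_2(X)=O(\phi)$ for $\phi=(D^{-1})_{2,b}$.
Only the entries $-\mu/4$ are rounded. For the rounded matrix $Z$, back
substitution in $Zx=e_{\nu b}$ gives $x_{ib}=\pm(\ul\phi/4)x_{(i+1)b}$ and
$(Xx)_b=x_b$. As $XZ^{-1}$ is unit triangular, $\chi\ge(\ul\phi/4)^{\nu-1}$.
Here every pivot is $1$ and all other entries are at most $3/4$ in magnitude, so
enlarging small pivots would change nothing.
\end{remark}

\subsection{Optimality of the exponent}

Each factor $g$ in~\eqref{eq:growth}, apart from one, uses two columns. The next
theorem shows that no matrix can do better, as long as the error is a relative
perturbation of the entries and does not come close to a singular matrix by
accident.

\begin{theorem}[Upper bound for entrywise perturbations]
\label{thm:upper}
Let $X\in\R^{m\times n}$ have rank $n$, and let $Z=X+E$, where
$\abs E\le\varepsilon\abs X$ and $0<\varepsilon\le1/2$. Define $\chi$
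by~\eqref{eq:chi} with $Z$ in place of $\wh L\wh U$.
\begin{enumerate}
\item[(a)] If $m=n$ and $X+F$ is nonsingular whenever
$\abs F\le2\varepsilon\abs X$, then
\begin{equation*}
\chi\le4n^{3/2}\,108^{k}\max\{1,\varepsilon\kappa_\infty(X)\}^{k+1}.
\end{equation*}
\item[(b)] If $e_{ij}=\varepsilon\xi_{ij}x_{ij}$, where the $\xi_{ij}$ are
independent and uniform on $[-1,1]$, then for $0<p<1$,
\begin{equation*}
\chi\le C\bigl(1+\varepsilon\kappa_2(X)\bigr)^{k+1}
\end{equation*}
with probability at least $1-p$, where $C$ depends only on $m$, $n$, and $p$.
\end{enumerate}
For $n\ge2$, the exponent $k+1=\lfloor n/2\rfloor+1$ cannot be lowered in either
bound.
\end{theorem}

\begin{proof}
See appendix~\ref{app:upper}.
\end{proof}

The hypothesis of (a) is a bound on the componentwise distance to singularity
studied by Demmel~\cite{demm92}. It holds for every nonsingular triangular
matrix when $\varepsilon<1/2$. Part (b) is related to the work of Cheung and
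Cucker~\cite{chcu09}, who show that random sparse matrices typically have modest
componentwise condition numbers. Such estimates do not by themselves control the
normwise quantity $\chi$. Our constant $C$ is very large, and only the exponent
is of interest.

Theorem~\ref{thm:upper} covers the conversion to low precision. It covers the
elimination only when its backward error is also entrywise small relative to
$X$, which need not be so in the presence of fill-in.

\subsection{The backward error of the iteration}

One might hope that later steps would repair a large $\kappa_2(\hQp)$. However,
$\hQp$ is stored in working precision, and what is lost at that point cannot be
recovered from it. Let $n=2k+1$, let $\one\in\R^{12}$ be the vector of ones, and
let $f\in\{-1,1\}^{12}$ satisfy $f\trans\one=0$. Set
\begin{equation}
\label{eq:Xrange}
X=L\begin{bmatrix}T&e_{2k}\\0&1\end{bmatrix},\qquad
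L=\begin{bmatrix}I_n\\\frac12\one e_1\trans+\frac12fe_n\trans\end{bmatrix}
\in\R^{(n+12)\times n}.
\end{equation}

\begin{theorem}[Loss of the column space]
\label{thm:range}
The matrix in~\eqref{eq:Xrange} satisfies $\kappa_2(X)\le18g/\ul$. Assume round
to nearest, $g^k\ge4/u$, and $1<\tau\le4/u$. Then Algorithm~\ref{alg:iter} stops
after two steps, both with $\kappa_2(\wh L)=2$, and its output satisfies
\begin{equation*}
\hQp\trans\hQp=I_n,\qquad
\norm{X-\hQp R}_2\ge\frac14\norm X_2\quad\text{for every }R\in\R^{n\times n}.
\end{equation*}
\end{theorem}

\begin{proof}
See appendix~\ref{app:range}.
\end{proof}

There is no breakdown, and the stopping test is passed. Taking $g=2$ shows that,
to guarantee a relative backward error below $1/4$ for all inputs with
$\kappa_2(X)\le36/\ul$, the working precision needs more than $(n-5)/2$ bits.

\subsection{The number of iterations}

Even when the column space is preserved exactly, progress can be slow. Our last
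example groups the columns in pairs. One pair contains a large multiple of an
earlier column, so rounding erases almost all of the difference between its two
columns and leaves a tiny pivot. The triangular solve repairs this pair, but
adds a large multiple of the difference to the next one. The defect thus
advances by one pair per step.

\begin{theorem}[Iteration count of mpLUCQR]
\label{thm:steps}
Let the low and working precisions be IEEE binary32 and binary64, with round to
nearest and their standard exponent ranges. For every odd $n\ge3$, there is a
binary64 matrix $X\in\R^{7(n+1)\times n}$ with $\kappa_2(X)<2.1\cdot10^8$ on
which Algorithm~\ref{alg:iter} takes exactly $(n+1)/2$ steps, for any tolerance
$1.001\le\tau\le10^{33}$. In every step, $\kappa_2(\wh L)<3.3$, and the LU
factorization of the rounded matrix and the triangular solve are exact.
\end{theorem}

\begin{proof}
See appendix~\ref{app:steps}.
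\end{proof}

The number of steps therefore cannot be bounded in terms of $\kappa_2(X)$,
$\kappa_2(\wh L)$, and the precisions alone. The construction relies on the
underflow of some products in $\wh L\trans\wh L$, which keeps the later pairs
unchanged until the defect reaches them.

\section{Examples in binary32 and binary64}
\label{sec:examples}

Table~\ref{tab:examples} evaluates the bounds for $\ul=2^{-24}$ and $u=2^{-53}$,
the precisions used in~\cite{lifa26}. The entries are consequences of the
theorems, not measurements. In the first four rows, the quantities that
determine $\hQp$ all lie within the exponent ranges.

\begin{table}[ht]
\centering
\caption{Instances of the three lower bounds.}
\label{tab:examples}
\begin{tabular}{ccccl}
\toprule
Theorem & $m\times n$ & $g$ & Bound on $\kappa_2(X)$ & Outcome\\
\midrule
\ref{thm:growth} & $100\times100$ & $2$ & $3.1\cdot10^8$ &
  $\kappa_2(\hQp)>2\cdot10^{15}$ after one step\\
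\ref{thm:growth} & $20\times20$ & $2^6$ & $9.7\cdot10^9$ &
  $\kappa_2(\hQp)>7\cdot10^{19}$ after one step\\
\ref{thm:range} & $123\times111$ & $2$ & $6.1\cdot10^8$ &
  Relative residual at least $1/4$\\
\ref{thm:range} & $35\times23$ & $2^5$ & $9.7\cdot10^9$ &
  Relative residual at least $1/4$\\
\ref{thm:steps} & $7000\times999$ & & $2.1\cdot10^8$ & $500$ steps\\
\bottomrule
\end{tabular}
\end{table}

These condition numbers are far below $10^{15}$, at which two steps sufficed for
the random matrices in~\cite{lifa26}. The $35\times23$ matrix also satisfies
$\kappa_2(X)\le u^{-1}/\bigl(96(mn+n(n+1))\bigr)$, so shifted CholeskyQR followed
by two CholeskyQR passes is guaranteed to orthogonalize it~\cite{fkny20}.

\section{Conclusions and future work}

We have shown that the reduction factor $O(\ul)$ of mpLUCQR cannot be derived
from bounds on the growth factor and on $\kappa_2(\wh L)$ once $\kappa_2(X)$
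exceeds a modest multiple of $1/\ul$. For entrywise perturbations as in
Theorem~\ref{thm:upper}, the worst-case dependence on $\ul\kappa_2(X)$ has
exponent exactly $\lfloor n/2\rfloor+1$. Without an assumption such
as~\eqref{eq:assump}, the iteration is not backward stable and can take
$\Omega(n)$ steps. Our matrices are sparse and specially constructed, so they do
not conflict with the good behavior observed on dense random inputs.

Two questions are left open. We do not know whether random errors in the
elimination, which can fill in zero entries, allow a larger exponent. Nor do we
know whether Theorem~\ref{thm:steps} holds without underflow.

\appendix

\section{Proof of Theorem~\ref{thm:growth}}
\label{app:growth}

The identity block and the zero rows play no role, so we take $X=T$.

\begin{lemma}[Conditioning of the input]
\label{lem:T}
We have $\norm T_2<3$, $\norm{T^{-1}}_2<3/\delta$, and $\kappa_2(T)\ge1/\delta$.
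\end{lemma}

\begin{proof}
Since $\mu=\lambda\alpha$, we can write $T=BD$, with $D=\diag(D_1,\dots,D_k)$
and $B=I+\alpha\sum_{i<k}e_{2i}e_{2i+1}\trans$. The matrix $B$ is block diagonal
with blocks of order at most two, and
\begin{equation*}
\norm B_2=\norm{B^{-1}}_2\le\frac{\alpha+\sqrt{\alpha^2+4}}2<1.63,\qquad
\norm D_2=\delta\norm{D^{-1}}_2\le\sqrt{1+\mu^2+\delta^2}<1.82.
\end{equation*}
The lower bound holds because $1$ and $\delta$ are eigenvalues of $T$.
\end{proof}

A faithful rounding $Z$ of $T$ replaces the entry $\mu$ in column $2i$ by
$\mu+s_i\ul$, with $s_i=\pm1$, and changes nothing else.

\begin{lemma}[The triangular solve]
\label{lem:solve}
Substitution in precision $u$ computes $Q=TZ^{-1}$ exactly. The matrix $Q$ is
unit upper triangular and representable in precision $\ul$, with
$\abs{q_{12}}=g$ and $\abs{q_{1,2k}}=g^k$.
\end{lemma}

\begin{proof}
Let $q\trans$ be row $t$ of $Q$. If row $t$ of $T$ does not contain $\mu$, then
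it equals row $t$ of $Z$, and $q=e_t$. Otherwise, let $\mu$ lie in column $2i$.
The only nonzero entry of $q$ before position $2i$ is $q_t=1$, and
\begin{equation*}
q_{2i}=\frac{\mu-(\mu+s_i\ul)}\delta=-s_ig.
\end{equation*}
For $j>i$, substitution gives
\begin{equation*}
q_{2j-1}=-\alpha q_{2j-2},\qquad
q_{2j}=-\frac{(\mu+s_j\ul)q_{2j-2}+\lambda q_{2j-1}}\delta=-s_jg\,q_{2j-2}.
\end{equation*}
Thus every nonzero entry is a signed power of two, possibly multiplied by
$\alpha$. Each sum has at most two nonzero terms. These terms and their sum are
representable in precision $u\le\ul/2$, and the divisors are powers of two, so
no rounding error occurs. The case $t=i=1$ gives the last two claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Lemma~\ref{lem:T} gives the bounds on $\kappa_2(X)$. As $Z$ is upper triangular,
$\wh L=\wh G=\wh S=I$ and $\hRp=\wh U=Z$. From $0\le Z\le(1+\ul)T$ we get
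$\rho\le1+\ul$. By Lemma~\ref{lem:solve}, $\hQp=TZ^{-1}$, whose condition number
is $\chi$. Its norm is at least $g^k$, and the $(1,2)$ entry of its inverse is
$-q_{12}=\pm g$. This proves~\eqref{eq:growth}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Until the final proof, $X$ is square and scaled so that $\norm X_\infty=1$. We
write $K=\norm{X^{-1}}_\infty$ and $h=\max\{1,\varepsilon K\}$. For a set
$\Omega$ of positions, $A_\Omega$ denotes the matrix $A$ with the entries outside
$\Omega$ set to zero.

Let $0<c\le1$. We call $E$ \emph{$c$-regular} if $X+E_\Omega+F$ is nonsingular
for every $\Omega$ and every $F$ with $\abs F\le c\varepsilon\abs{X_\Omega}$. In
that case $Z$ is nonsingular, and no $x\ne0$ and $\Omega$ satisfy
\begin{equation}
\label{eq:null}
\abs{(X+E_\Omega)x}\le c\varepsilon\abs{X_\Omega}\abs x.
\end{equation}
Indeed, as in the theorem of Oettli and Prager~\cite{oepr64}, \eqref{eq:null}
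implies $(X+E_\Omega+F)x=0$ for
$F=c\varepsilon W\abs{X_\Omega}\diag(\sign x)$ and a suitable diagonal $W$ with
$\abs W\le I$.

The next lemma explains why each amplification takes two rows.

\begin{lemma}[Two rows at every scale]
\label{lem:gap}
Let $E$ be $c$-regular. Fix an index $t$, and let $z=Z^{-1}e_t$,
$r=\varepsilon\abs X\abs z$, and $\Gamma=108h/c^3$. Then $r_t<1/c$. Moreover, if
$\theta\ge1/c$ and $\norm r_\infty>\Gamma\theta$, then at least two entries of
$r$ lie in $(\theta,\Gamma\theta]$.
\end{lemma}

\begin{proof}
If $r_t\ge1/c$, then $z$ satisfies~\eqref{eq:null} with $\Omega$ the set of all
positions, which is impossible. For the second claim, let
\begin{equation*}
\mathcal L=\{i:r_i\le\theta\},\qquad\mathcal H=\{i:r_i>\Gamma\theta\},
\end{equation*}
so that $t\in\mathcal L$ and $\mathcal H\ne\emptyset$. We suppose that at most
one index lies in neither set and construct a solution of~\eqref{eq:null}.

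Let $v$ be a vector, to be chosen below, such that
\begin{equation}
\label{eq:v}
\abs v\le\frac{4\varepsilon}c\abs z,\qquad\norm v_\infty\le\frac{32h\theta}{c^2}.
\end{equation}
Define $y$ by requiring that $Xy$ agree with $X(z-v)$ on $\mathcal L$ and vanish
elsewhere, and put $x=z-v-y$. Then $(Xx)_i=0$ for $i\in\mathcal L$. For such
$i$, the identity $Xz=e_t-Ez$ gives $\abs{(Xz)_i}\le1+\theta\le2\theta$,
and~\eqref{eq:v} gives $\abs{(Xv)_i}\le4\theta/c$. Therefore
\begin{equation}
\label{eq:y}
\norm y_\infty\le6K\theta/c,\qquad\text{and}\qquad
\norm y_\infty\le2K\theta\quad\text{if }v=0.
\end{equation}
For $i\in\mathcal H$, we have $(Zz)_i=(Xy)_i=0$, and hence
\begin{align*}
\abs{(Zx)_i}&\le2\norm v_\infty+\varepsilon\norm y_\infty\le70h\theta/c^2,\\
c\varepsilon(\abs X\abs x)_i
&\ge c\bigl(r_i-\norm v_\infty-\varepsilon\norm y_\infty\bigr)
\ge c\bigl(\Gamma\theta-38h\theta/c^2\bigr)\ge70h\theta/c^2.
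\end{align*}
In particular, $x\ne0$. Let $\Omega_0$ consist of all positions in the rows
$\mathcal H$. We have shown that~\eqref{eq:null}, with $\Omega=\Omega_0$, holds
in the rows $\mathcal L\cup\mathcal H$. If there is no other row, then $v=0$
gives a contradiction.

Otherwise, let $s$ be the remaining row, for which $(Zz)_s=(Xy)_s=0$. Let
$J=\{j:\abs{z_j}>8K\theta/c\}$, and split $r_s=r^++r^-$, where
\begin{equation*}
r^+=\varepsilon\sum_{j\in J}\abs{x_{sj}}\abs{z_j},\qquad
r^-=\varepsilon\sum_{j\notin J}\abs{x_{sj}}\abs{z_j},
\end{equation*}
and $x_{sj}$ denotes an entry of $X$.

Suppose first that $r^->cr_s/4$. Take $\Omega=\Omega_0$, and set $v_j=0$ for
$j\in J$ and
\begin{equation*}
v_j=\frac{\varepsilon(Xz)_s}{r^-}\sign(x_{sj})\abs{z_j},\qquad j\notin J.
\end{equation*}
Since $\abs{(Xz)_s}=\abs{(Ez)_s}\le r_s$, this vector satisfies~\eqref{eq:v}.
Moreover, $(Xv)_s=(Xz)_s$, so $(Xx)_s=0$ and~\eqref{eq:null} holds in row $s$ as
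well.

Suppose now that $r^-\le cr_s/4$. Take $v=0$ and
$\Omega=\Omega_0\cup(\{s\}\times J)$, which does not affect the other rows.
By~\eqref{eq:y}, $\abs{y_j}\le c\abs{z_j}/4$ for $j\in J$. Thus
\begin{equation*}
\bigl|\bigl((X+E_\Omega)x\bigr)_s\bigr|
=\Bigl|\sum_{j\notin J}e_{sj}z_j+\sum_{j\in J}e_{sj}y_j\Bigr|
\le r^-+\frac c4r^+\le\frac c2r_s,
\end{equation*}
whereas
$c\varepsilon(\abs{X_\Omega}\abs x)_s\ge\frac34cr^+\ge\frac9{16}cr_s$.
Again~\eqref{eq:null} holds in every row, a contradiction.
\end{proof}

\begin{lemma}[The ideally preconditioned matrix]
\label{lem:chimax}
If $E$ is $c$-regular, then $\norm{XZ^{-1}}_2\le(2n/c)(108h/c^3)^k$.
\end{lemma}

\begin{proof}
In the notation of Lemma~\ref{lem:gap}, suppose that
$\norm r_\infty>\Gamma^k/c$. Then each of the intervals
$(\Gamma^i/c,\Gamma^{i+1}/c]$, $0\le i<k$, contains two entries of $r$. Counting
also $r_t$ and the largest entry, we find $2k+2>n$ entries, which is impossible.
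Hence $\norm{Ez}_\infty\le\norm r_\infty\le\Gamma^k/c$. As $t$ is arbitrary, this
bounds every entry of $EZ^{-1}=I-XZ^{-1}$.
\end{proof}

\begin{lemma}[Regularity of random perturbations]
\label{lem:random}
In the setting of Theorem~\ref{thm:upper}(b) with $m=n$, the perturbation $E$ is
$c$-regular with probability at least $1-n^24^{n^2}c$.
\end{lemma}

\begin{proof}
Fix $\Omega$ with $d\ge1$ elements, and let $\xi\in\R^d$ collect the
corresponding $\xi_{ij}$. The polynomial $\pi(\xi)=\det(X+E_\Omega)$ is affine in
each variable, and $\pi(0)\ne0$. The condition for $\Omega$ fails only if $\pi$
has a zero in the cube $\xi+[-c,c]^d$. On this cube, $\pi$ is a convex
combination of its values at the vertices. Since the edges form a connected set,
$\pi$ must then vanish somewhere on an edge.

Consider an edge in direction $i$, and condition on the other variables. Almost
surely, $\pi$ is a nonzero affine function on the line through this edge, so it
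has at most one zero there. The probability that $\xi_i$ is within $c$ of that
zero is at most $c$. A union bound over the $d2^{d-1}$ edges and the $2^{n^2}$
sets $\Omega$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In (a), $E$ is $1$-regular. Lemma~\ref{lem:chimax} gives
$\chi_{\max}\le2n(108h)^k$, and
$1/\chi_{\min}=\norm{I+EX^{-1}}_2\le2\sqrt n\,h$.

For (b), let $X_0$ be an $n\times n$ submatrix of $X$ of largest absolute
determinant, and let $Z_0$ be the corresponding submatrix of $Z$. By Cramer's
rule, the entries of $XX_0^{-1}$ are at most one in magnitude, so
$\norm{Xx}_2\le\sqrt{mn}\,\norm{X_0x}_2$ for all $x$. It follows that
\begin{equation*}
\chi_{\max}\le\sqrt{mn}\,\norm{X_0Z_0^{-1}}_2,\qquad
\kappa_\infty(X_0)\le n\sqrt{mn}\,\kappa_2(X).
\end{equation*}
Apply Lemmas~\ref{lem:chimax} and~\ref{lem:random} to $X_0$, with
$c=p/(n^24^{n^2})$. The bound follows because
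$\norm E_2\le\varepsilon\sqrt n\,\norm X_2$ implies
$1/\chi_{\min}\le1+\varepsilon\sqrt n\,\kappa_2(X)$.

It remains to prove optimality. For (a), take $\varepsilon=\ul$ in
Theorem~\ref{thm:growth} and let $g\to\infty$. For (b), let $Z$ be a random
perturbation of $T$; appending an identity block or zero rows cannot decrease
$\chi$. Put
\begin{equation*}
\Delta_1=\frac{z_{12}}{z_{11}}-\mu,\qquad
\Delta_i=z_{2i-2,2i}-\frac{z_{2i-2,2i-1}\,z_{2i-1,2i}}{z_{2i-1,2i-1}},
\quad2\le i\le k.
\end{equation*}
The solution of $Zx=e_{2k}$ satisfies $x_{2k}=1/z_{2k,2k}$,
$x_{2i-2}=-\Delta_ix_{2i}/z_{2i-2,2i-2}$, and $(Tx)_1=-\Delta_1x_2$. Therefore
\begin{equation*}
\abs{(TZ^{-1})_{1,2k}}=\prod_{i=1}^k\frac{\abs{\Delta_i}}{z_{2i,2i}},\qquad
\abs{(ZT^{-1})_{12}}=\frac{z_{11}\abs{\Delta_1}}\delta.
\end{equation*}
Given all entries of $Z$ except the perturbed $\mu$ in column $2i$, the variable
$\Delta_i$ is uniform on an interval of length at least $2\varepsilon$. Hence,
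for $0<\omega<1/k$, all the $\abs{\Delta_i}$ exceed $\omega\varepsilon$ with
probability at least $1-k\omega$. In that event,
\begin{equation*}
\chi\ge\Bigl(\frac{\omega\varepsilon}{2\delta}\Bigr)^{k+1}
\ge\Bigl(\frac{\omega\varepsilon\kappa_2(T)}{18}\Bigr)^{k+1}.
\end{equation*}
Choosing $k\omega<1-p$ and letting $g\to\infty$ rules out a smaller exponent.
\end{proof}

\section{Proof of Theorem~\ref{thm:range}}
\label{app:range}

Let $T'$ be the triangular factor in~\eqref{eq:Xrange}. The proof of
Lemma~\ref{lem:T} applies to $T'$, with $D$ extended by a diagonal entry $1$ and
$B$ by an off-diagonal entry $1$. Since $L\trans L=\diag(4,1,\dots,1,4)$, we
obtain $\norm X_2<6$ and $\kappa_2(X)\le18/\delta$.

\begin{lemma}[The first iterate]
\label{lem:first}
If $g^k\ge4/u$, then the first step has $\wh L=L$ and returns
\begin{equation*}
Q_1=L'W,\qquad L'=\begin{bmatrix}I_n\\\frac12\one e_1\trans\end{bmatrix},
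\end{equation*}
where $W$ is upper triangular, has diagonal $(1/2,1,\dots,1,1/2)$, and is
representable in precision $\ul$. Moreover, $\kappa_2(Q_1)\ge g^k$.
\end{lemma}

\begin{proof}
The last twelve rows of $X$ are $\frac12(e_1+\mu e_2+f_ie_n)\trans$. Round to
nearest commutes with halving, so $X$ is rounded to $LZ'$, where $Z'$ is the
rounding of $T'$. Partial pivoting makes no interchanges and returns $L$ and $Z'$
exactly. The Gram matrix, $S=\diag(2,1,\dots,1,2)$, and $R=SZ'$ are also exact.

Up to powers of two, the first $2k$ columns of $Q_1$ are computed as in
Lemma~\ref{lem:solve}. In these columns, each of the last twelve rows is half the
first row. The last entry of a row $q\trans$ of $Q_1$ is obtained from the row
$x\trans$ of $X$ as $q_n=(x_n-q_{2k})/2$. This is exact in the first $n$ rows. In
the last twelve, $x_n=\pm1/2$ and $\abs{q_{2k}}=g^k/2\ge2/u$, so the difference
rounds to $-q_{2k}$. As the first row has $x_n=0$, the last twelve rows of $Q_1$
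are half the first row in every column.

Finally, $Q_1$ has an entry of magnitude $g^k$, and its first column has norm
one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
By Lemma~\ref{lem:first}, $\kappa_2(Q_1)\ge4/u\ge\tau$, so a second step is
taken. Rounding leaves $Q_1$ unchanged, and the factors $L'$, $W$,
$S'=\diag(2,1,\dots,1)$, and $S'W$ are computed exactly. Every row of $Q_1$ is a
power of two times a row of $S'W$, so the solve is exact as well. It returns
$\hQp=L'(S')^{-1}$, which has orthonormal columns, and the iteration stops.

The unit vector $x=[0,\ f\trans]\trans/\sqrt{12}$ satisfies $x\trans\hQp=0$ and
$x\trans X=\sqrt3\,e_n\trans$. Thus
$\norm{X-\hQp R}_2\ge\sqrt3>\norm X_2/4$ for every $R$.
\end{proof}

\section{Proof of Theorem~\ref{thm:steps}}
\label{app:steps}

Let $n=2k+1$. We divide the $14(k+1)$ rows into single rows $p_0,\dots,p_k$ and
$b_1,\dots,b_{k+1}$ and groups $H_1,\dots,H_{k+1}$ of twelve. The vectors
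$\one_j$, $s_j$, and $d_j$ vanish outside $H_j$, where they equal
\begin{equation*}
(1,\dots,1),\qquad\tfrac14(1,1,-1,-1,0,\dots,0),\qquad
\tfrac14(0,0,0,0,1,1,1,1,-1,-1,-1,-1),
\end{equation*}
respectively. They are mutually orthogonal, with $\norm{s_j}_2^2=1/4$ and
$\norm{d_j}_2^2=1/2$. Set
\begin{equation*}
a=2^{-17},\qquad\eta=2^{-25},\qquad\beta=2^{-110},\qquad\gamma=2^{-44},\qquad
M=\gamma/\beta=2^{66}.
\end{equation*}
Let $y_0=\frac12e_{p_0}+\frac14\one_1$ and $w_0=2^{-40}y_0$, and for
$1\le j\le k$ let
\begin{align*}
v_j&=\tfrac12e_{p_j}+a\one_{j+1}+\gamma e_{b_j},&y_j&=v_j+s_j-d_j,\\
\bar w_j&=2d_j+\beta e_{b_{j+1}},&w_j&=\bar w_j+\eta a\one_{j+1}.
\end{align*}
Note that $Mw_{j-1}$ equals $2^{24}$ throughout $H_j$. We define the block
columns $A_0=y_0$, $C_0=Mw_0$, and
\begin{equation*}
A_j=[y_j,\ y_j+w_j],\qquad B_j=A_j-Mw_{j-1}[1,\ 1],\qquad
C_j=[2y_j,\ w_j/\beta],\qquad1\le j\le k,
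\end{equation*}
and the binary64 matrices
\begin{equation*}
X_j=[A_0,\dots,A_{j-2},\ C_{j-1},\ B_j,\ A_{j+1},\dots,A_k],\qquad1\le j\le k+2.
\end{equation*}
Here and below, blocks with an index outside $0,\dots,k$ are omitted. The input
is $X=X_1$, and we show that one step maps $X_j$ to $X_{j+1}$ for $j\le k+1$.

The signs of the columns of the input do not affect the output of a step.
Choosing a pivot of the opposite sign among tied candidates will only negate a
column of $\wh L$, a row of $\wh U$, and a column of the output. We therefore
ignore these signs.

\begin{lemma}[The LU factors]
\label{lem:waveLU}
The rounding $Z$ of $X_j$ is factorized exactly. The block columns of
$\wt L=P\trans\wh L$ are $\wt L_0=2y_0$ and, for $i\ge1$,
\begin{equation*}
\wt L_i=\begin{cases}
[2y_i,\ 2w_i],&i=j-1,\\
[2v_i,\ e_{b_{i+1}}],&i=j,\\
[2(y_i-\gamma e_{b_i}),\ 2\bar w_i],&i=j+1,\\
[2y_i,\ 2\bar w_i],&\text{otherwise}.
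\end{cases}
\end{equation*}
The diagonal block of $\wh U$ is $1/2$ for $A_0$ and
$\frac12\bigl[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\bigr]$ for every other
$A_i$. The remaining nonzero blocks are
\begin{equation*}
\wh U_{j-1,j-1}=\begin{bmatrix}1&0\\0&\frac1{2\beta}\end{bmatrix},\quad
\wh U_{j-1,j}=-\frac M2\begin{bmatrix}0&0\\1&1\end{bmatrix},\quad
\wh U_{jj}=\begin{bmatrix}\frac12&\frac12\\0&\beta\end{bmatrix},\quad
\wh U_{j,j+1}=\gamma\begin{bmatrix}0&0\\1&1\end{bmatrix},
\end{equation*}
except that $\wh U_{00}=2^{25}$ and $\wh U_{01}=-2^{25}[1,\ 1]$ when $j=1$.
\end{lemma}

\begin{proof}
Rounding changes only the entries $a(1+\eta)$, which become $a$, and the entries
$-2^{24}\pm\frac14$ of $B_j$, which become $-2^{24}$. Thus $A_0$ and $C_{j-1}$
are unchanged, every other $A_i$ becomes $[y_i,\ y_i+\bar w_i]$, and $B_j$
becomes
\begin{equation*}
[v_j,\ v_j+\beta e_{b_{j+1}}]-Mw_{j-1}[1,\ 1].
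\end{equation*}
Multiplying out the stated factors gives $Z$.

Every column of $\wt L$ has largest magnitude one. This is attained only in row
$p_i$ for the first column of block $i$. For the second column, it is attained
only on the support of $d_i$, or in row $b_{j+1}$ if $i=j$. All later columns of
$\wt L$ vanish in these rows. The stated factors are therefore those of partial
pivoting in exact arithmetic.

Each entry of their product is a sum of at most two nonzero terms. Two terms
occur only as $-d_i+2d_i$ and as $-\gamma+\gamma$. All nonzero terms and partial
sums in the elimination, and all nonzero entries of the factors, are signed
powers of two between $2^{-110}$ and $2^{109}$ in magnitude. Hence the
elimination is exact in binary32.
\end{proof}

\begin{lemma}[The Gram matrix]
\label{lem:waveG}
The matrix $\wh G$ is block diagonal, with $\wh G_{00}=4$, $\wh G_{jj}=I_2$, and
all other diagonal blocks equal to
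$\bigl[\begin{smallmatrix}4&-4\\-4&8\end{smallmatrix}\bigr]$.
\end{lemma}

\begin{proof}
Distinct blocks of $\wt L$ overlap only if they are consecutive, and blocks $i$
and $i+1$ overlap only in $H_{i+1}$ and $b_{i+1}$. On $H_{i+1}$, the columns of
block $i$ are constant, while each column of block $i+1$ sums to zero and has
nonzero entries of a single magnitude. The nonzero products are therefore signed
copies of one power of two, at least $2^{-42}$, and they cancel exactly in any
order. The product in row $b_{i+1}$ is zero or $4\beta\gamma=2^{-152}$. The
latter is less than half the smallest positive binary32 number, $2^{-149}$, so it
never changes a partial sum, even with fused multiply--add.

Within a block, every sum consists of multiples of $1/4$ of one sign, which add
up to the stated entry, and of terms involving $a$, $\beta$, or $\gamma$. Any
computed sum of the latter is less than $2^{-28}$ in magnitude, so it is absorbed
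when added to a nonzero multiple of $1/4$. The off-diagonal entries of
$\wh G_{jj}$ have no nonzero terms.
\end{proof}

\begin{lemma}[One step]
\label{lem:wavestep}
For $1\le j\le k+1$, mpLUCQR maps $X_j$ to $X_{j+1}$, and its triangular solve
is exact.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:waveG}, the blocks of $\wh S$ are $2$, $I_2$, and
$\bigl[\begin{smallmatrix}2&-2\\0&2\end{smallmatrix}\bigr]$. The product
$R=\wh S\wh U$ is exact. It differs from the identity only in
$R_{jj}=\wh U_{jj}$, $R_{j,j+1}=\wh U_{j,j+1}$, and
\begin{equation*}
R_{j-1,j-1}=\begin{bmatrix}2&-1/\beta\\0&1/\beta\end{bmatrix},\qquad
R_{j-1,j}=M\begin{bmatrix}1&1\\-1&-1\end{bmatrix},
\end{equation*}
where for $j=1$ the last two blocks are $2^{26}$ and $-2^{26}[1,\ 1]$. The
definitions give
\begin{equation*}
C_{j-1}=A_{j-1}R_{j-1,j-1},\qquad
B_j=A_{j-1}R_{j-1,j}+C_jR_{jj},\qquad
A_{j+1}=C_jR_{j,j+1}+B_{j+1},
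\end{equation*}
that is, $X_j=X_{j+1}R$.

The diagonal entries of $R$ are powers of two. A sum is exact in binary64, in any
order, if its terms are integer multiples of a power of two $\omega$ and their
magnitudes add up to at most $2^{53}\omega$. In the rows $H_j$ of block $j$, the
substitution involves terms of magnitude $2^{24}\pm\frac14$, $Ma=2^{49}$,
$Ma(1+\eta)=2^{49}+2^{24}$, and $\frac14$, with the two large terms replaced by
$2^{24}$ if $j=1$. Here $\omega=1/4$ works. In every other sum with more than
one nonzero term, the terms are, up to sign and a common power of two, either
at most four numbers from $\{1,2\}$ or two numbers from
$\{1,\ 1+\eta,\ \eta,\ 2^{-26}\}$. These sums are also exact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
Let $Y=X_{k+2}=[A_0,\dots,A_k]$. Deleting the entries that involve $a$, $\beta$,
or $\gamma$ leaves the orthonormal columns $y_0$ and
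$\frac12e_{p_j}+s_j\mp d_j$. The deleted part has $1$-norm at most $13a$ and
$\infty$-norm at most $3a$, hence $2$-norm below $7a<10^{-4}$. Thus
$\kappa_2(Y)<1.001$. The same deletion changes $\wt L$ by less than
$2\cdot10^{-4}$ and leaves a matrix whose exact Gram matrix is $\wh G$. The
eigenvalues of $\wh G$ lie in $[1,\,6+2\sqrt5]$, so $\kappa_2(\wh L)<3.3$.

The input is $X_1=Y\diag(V,I_{n-3})$, where
\begin{equation*}
V=\begin{bmatrix}2^{26}&-2^{26}&-2^{26}\\0&1&0\\0&0&1\end{bmatrix},\qquad
\norm V_2\le2^{26}\sqrt3+1,\qquad\norm{V^{-1}}_2\le\sqrt3+2^{-26}.
\end{equation*}
Therefore $\kappa_2(X_1)<3.01\cdot2^{26}<2.1\cdot10^8$.

By Lemma~\ref{lem:wavestep}, step $j$ returns $X_{j+1}$. For $1\le j\le k$, this
matrix contains the unit column $y_0$ and the column $w_j/\beta$, whose norm
exceeds $2^{110}>10^{33}$, so the stopping test fails. Step $k+1=(n+1)/2$ returns
$Y$, and the iteration stops.
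\end{proof}

\end{document}
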